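# A Dimension-Free Prékopa Inequality for Sums of Bounded Random Vectors and the Duality Gap of Efficient Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimization problems with a joint probabilistic constraint of $m$ rows and level $p$, whose right hand side is a sum of $n$ independent random vectors. The summands have arbitrary distributions, subject only to a bound $B$ on the range of each component. We prove that every convex combination of $p$-efficient points satisfies the constraint, at the same level $p$, once $O\big(B\sqrt{\ln(em)\ln(e/p)}\big)$ is added to its components. This shift depends neither on $n$ nor on the covariance matrix, and for each fixed $p$ its order in $m$ is optimal. It follows from a Prékopa–Leindler inequality for log-concave functions of such sums, which is dimension-free when the summands are bounded in the Euclidean norm. We also give a method that reaches any attainable objective value with polynomially many samples and convex subproblems, up to a loss $O(\varepsilon)$ in probability and a shift $O\big(B\ln(n/\varepsilon)\ln(m/\varepsilon)\big)$. For cash matching with independent liabilities of range $B$, the shift $B$ suffices for all horizons and levels, and no smaller multiple of $B$ does.

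**Keywords:** Probabilistic Constraints, $p$-Efficient Points, Duality Gap, Log-Concavity, Relative Entropy

## 1 Introduction

Let $\mathcal D\subset\mathbb R^d$ be convex and compact, let $f$ and the components of $g:\mathbb R^d\to\mathbb R^m$ be concave, and let $Y$ be a random vector with distribution function $F$. For $p\in(0,1)$ put $\mathcal Z_p=\{z:F(z)\ge p\}$. Our subject is the problem

$$\max f(x)\quad\text{subject to}\quad g(x)\in\mathcal Z_p,\quad x\in\mathcal D.\tag{1}$$

The minimal elements of $\mathcal Z_p$ are called $p$-efficient points [6]. Dentcheva, Lai and Ruszczyński [5] developed a dual and a primal method that generate such points. Under a constraint qualification, both solve the *convex hull problem*

$$\max f(x)\quad\text{subject to}\quad g(x)\in\operatorname{co}\mathcal Z_p,\quad x\in\mathcal D,\tag{2}$$

whose value is the Lagrangian bound for (1). If $Y$ has a log-concave density, the two problems coincide by Prékopa's theorem [20]. In general (1) is NP-hard [15], and [5] gives no a priori estimate of the difference between them.

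We give such an estimate for aggregates of independent risks. Let $S=X_1+\dots+X_n$, where the $X_i$ are independent random vectors in $\mathbb R^m$.

**Aggregation Condition.** *We have $Y=G+S$, where $G$ is independent of $S$ and has a log-concave distribution function ($G=0$ is allowed). Each component of each $X_i$ takes values in an interval of length $B$. Each $X_i$ has at most $m_0$ nonconstant components, where $1\le m_0\le m$.*

The $X_i$ may be discrete or multimodal, and the components of one $X_i$ may depend on each other in any way. Write $\mathbf 1=(1,\dots,1)$ and $\kappa_m=e(1+2\ln m)$. Our main result, Theorem 4.1, states that under this condition

$$\operatorname{co}\mathcal Z_p+\Delta_p\mathbf 1\subseteq\mathcal Z_p,\qquad \Delta_p=B\sqrt{\kappa_{m_0}}\,\Big(3+\sqrt{2\ln(1/p)}\Big).\tag{3}$$

The components of $S$ may fluctuate on the scale $B\sqrt n$, but the nonconvexity of $\mathcal Z_p$ stays on the scale of one summand, up to the logarithmic factors. This resembles the Shapley–Folkman estimates of duality gaps [2], with the square root of a logarithm in place of the number of constraints. The factor $\sqrt{\ln m}$ is necessary for every fixed $p$. We do not determine its best coefficient as $p\to1$.

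Section 2 constructs the coupling on which the proof rests. Section 3 derives a Prékopa–Leindler inequality for $S$, and Section 4 applies it to the duality gap. Section 5 gives, for $G=0$, a method of polynomial complexity, with a larger shift and a small loss in probability. Section 6 finds the exact constant for the cash matching model of [5] with independent bounded liabilities.

The best earlier route to such estimates that we know is normal approximation. Recent central limit theorems for rectangles allow singular covariance matrices [3, 14]. Up to logarithms, their error is of order $B/\sigma_{\min}$, where $\sigma_{\min}$ and $\sigma_{\max}$ denote the extreme standard deviations of the components of $S$. For fixed $p$, compensating for this error by a shift costs $B\sigma_{\max}/\sigma_{\min}$ times logarithms. When the variances are comparable, a Gaussian substitute thus already gives a polylogarithmic shift. In general the ratio is unbounded, and in cash matching with identically distributed liabilities it equals $\sqrt n$. For general convex sets, the Berry–Esseen bound [13] is at least of order $m^{3/2}/\sqrt n$. We use no normal approximation.

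Discrete Prékopa–Leindler inequalities are known for graph midpoints [8, 18] and for rounded midpoints in the integer lattice [9, 11]. The closest to ours in technique is [8], which combines convexity of entropy with Marton's weak transport cost. The sequential maximal coupling and the quadratic estimate that we use are due to Marton [16]; see also [4]. Our addition is an interpolation whose deviation from an arithmetic average is a martingale. This allows us to estimate the deviation of the sum without a factor depending on $n$.

## 2 Sequential Couplings

We first record three standard martingale inequalities.

**Lemma 2.1** *Let $T_0,\dots,T_n$ be a bounded martingale in $\mathbb R^m$ with differences $d_i=T_i-T_{i-1}$. Then*

(a) $\mathbb E\|T_n-T_0\|_q^2\le(q-1)\sum_i\mathbb E\|d_i\|_q^2$ *for* $2\le q<\infty$;

(b) $\mathbb E\|T_n-T_0\|_\infty^2\le\kappa_m\sum_i\mathbb E\|d_i\|_\infty^2$;

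(c) $\sum_i\mathbb E\|d_i\|_1^2\le4\kappa_m\,\mathbb E\|T_n\|_1^2$.

**Proof:** The function $\chi=\|\cdot\|_q^2$ satisfies $\chi(y+w)\le\chi(y)+\langle\nabla\chi(y),w\rangle+(q-1)\chi(w)$ (see [7]). Induction gives (a). Taking $q=2+2\ln m$, for which $m^{2/q}\le e$, gives (b).

For (c), let $y_i=\|d_i\|_1\operatorname{sign}(d_i)$, and let $y_i'$ be $y_i$ minus its conditional expectation at time $i-1$. Denote the left hand side of (c) by $Q$. Then $Q=\mathbb E\langle T_n,\sum_iy_i'\rangle$ and $\sum_i\mathbb E\|y_i'\|_\infty^2\le4Q$. The Cauchy–Schwarz inequality and (b) yield $Q^2\le4\kappa_mQ\,\mathbb E\|T_n\|_1^2$. □

In the rest of this section $X_i$ has a distribution $\mu_i$ with finite support $\Omega_i$, and $\mu$ is the product distribution on $\Omega=\prod_i\Omega_i$. For $Z\in\Omega$ we write $\Sigma Z=Z_1+\dots+Z_n$ and $Z_{<i}=(Z_1,\dots,Z_{i-1})$, and similarly $Z_{\le i}$ and $Z_{>i}$. The relative entropy is $D(\nu\|\mu)=\sum\nu\ln(\nu/\mu)$. We use its convexity, its chain rule, and the Gibbs inequality

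$$\mathbb E_\nu\ln\chi-D(\nu\|\mu)\le\ln\mathbb E_\mu\chi\qquad(\chi\ge0),\tag{4}$$

which is an equality when $\nu$ is proportional to $\chi\mu$.

Let $\nu_1,\dots,\nu_N$ be distributions on $\Omega$, and let $\lambda_1,\dots,\lambda_N$ be positive weights with sum 1. Draw an index $J$ with distribution $\lambda$. We generate $W,Z\in\Omega$ one coordinate at a time. Let $\mathcal H_{i-1}$ denote the history $(J,W_{<i},Z_{<i})$. At stage $i$ we use two distributions on $\Omega_i$:

- $\sigma_i$ is the conditional distribution of the $i$th coordinate under $\nu_J$, given that the earlier coordinates equal $W_{<i}$;
- $\rho_i$ is a distribution, to be specified, which *depends on $Z_{<i}$ only* and whose support contains that of $\sigma_i$ almost surely.

Given $\mathcal H_{i-1}$, draw $(W_i,Z_i)$ from a maximal coupling of $\sigma_i$ and $\rho_i$. Thus

$$\begin{aligned}\mathbb P[Z_i=\omega\ne W_i\mid\mathcal H_{i-1}]&=(\rho_i(\omega)-\sigma_i(\omega))_+,\\ \mathbb P[W_i=\omega\ne Z_i\mid\mathcal H_{i-1}]&=(\sigma_i(\omega)-\rho_i(\omega))_+.\end{aligned}\tag{5}$$

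Given $J=j$, the sequence $W$ has distribution $\nu_j$. Denote the distribution of $Z$ by $\rho$, and put $\ell_i=\ln(\rho_i/\mu_i)$.

**Lemma 2.2** *For $0\le i\le n$, the history $\mathcal H_i$ and the sequence $Z_{>i}$ are conditionally independent given $Z_{\le i}$. In particular, $J$ and $Z$ are independent. Moreover,*

$$\sum_j\lambda_jD(\nu_j\|\mu)-D(\rho\|\mu)=\sum_i\mathbb E\big[D(\sigma_i\|\rho_i)+\ell_i(W_i)-\ell_i(Z_i)\big].\tag{6}$$

**Proof:** For $l>i$, the distribution of $Z_l$ given $(\mathcal H_i,Z_{<l})$ is $\rho_l$, by the tower property. Hence the distribution of $Z_{>i}$ given $\mathcal H_i$ depends on $Z_{\le i}$ only. By the chain rule, the two terms on the left of (6) equal $\sum_i\mathbb E\ln(\sigma_i/\mu_i)(W_i)$ and $\sum_i\mathbb E\,\ell_i(Z_i)$. It remains to write $\ln(\sigma_i/\mu_i)=\ln(\sigma_i/\rho_i)+\ell_i$. □

Fix $q\in[2,\infty)$ and write $\|\cdot\|=\|\cdot\|_q$. Let $b>0$ bound the diameters of the supports of all $X_i$ in this norm, and put

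$$\beta=b\sqrt{q-1}.\tag{7}$$

**Proposition 2.3** *Choose recursively $\rho_i=\mathbb E[\sigma_i\mid Z_{<i}]$, and let $M=\Sigma Z-\mathbb E[\Sigma W\mid Z]$. Then*

$$D(\rho\|\mu)+\frac{\mathbb E\|M\|^2}{2\beta^2}\le\sum_j\lambda_jD(\nu_j\|\mu).$$

**Proof:** With this choice, $W_i$ and $Z_i$ have the same conditional distribution given $Z_{<i}$. Therefore the right hand side of (6) reduces to $\sum_i\mathbb ED(\sigma_i\|\rho_i)$.

By Lemma 2.2, $\mathbb E[W_i\mid Z]=\mathbb E[W_i\mid Z_{\le i}]$. Consequently $M=\sum_id_i$, where $d_i=\mathbb E[Z_i-W_i\mid Z_{\le i}]$. The equality of the conditional distributions also gives $\mathbb E[d_i\mid Z_{<i}]=0$, so the $d_i$ are martingale differences. By (5),

$$\|d_i\|\le b\,\mathbb P[W_i\ne Z_i\mid Z_{\le i}]=b\,\mathbb E\Big[\Big(1-\frac{\sigma_i(Z_i)}{\rho_i(Z_i)}\Big)_+\Bigm|Z_{\le i}\Big].$$

Jensen's inequality and the estimate $(1-t)_+^2\le2(t\ln t-t+1)$, valid for $t\ge0$, imply

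$$\mathbb E\|d_i\|^2\le b^2\,\mathbb E\sum_\omega\rho_i(\omega)\Big(1-\frac{\sigma_i(\omega)}{\rho_i(\omega)}\Big)_+^2\le2b^2\,\mathbb ED(\sigma_i\|\rho_i).$$

Lemma 2.1(a) now gives $\mathbb E\|M\|^2\le2\beta^2\sum_i\mathbb ED(\sigma_i\|\rho_i)$. □

## 3 The Prékopa Inequality for Sums

Now let the $X_i$ be arbitrary independent bounded vectors, with $\beta$ as in (7). Let $\mathcal L$ be the class of upper semicontinuous log-concave functions $\varphi:\mathbb R^m\to[0,1]$. For $t\ge0$ define the enlargement

$$\varphi^{[t]}(y)=\max_{\|w\|\le t}\varphi(y+w).$$

It belongs to $\mathcal L$ and is log-concave jointly in $(t,y)$. It is nondecreasing and right continuous in $t$, and $(\varphi^{[s]})^{[t]}=\varphi^{[s+t]}$.

**Definition 3.1** *A finite family $(\lambda_j,\varphi_j)$, with $\varphi_j\in\mathcal L$ and positive weights of sum 1, is* subordinate *to $\varphi\in\mathcal L$ if*

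$$\varphi\Big(\sum_j\lambda_jy^j\Big)\ge\prod_j\varphi_j(y^j)^{\lambda_j}\quad\text{for all }y^j\in\mathbb R^m.$$

*The* value *of the family is $\prod_j\big(\mathbb E\varphi_j(S)\big)^{\lambda_j}$.*

We first prove an inequality with a random enlargement. Let $R$ be independent of $S$, with $\mathbb P[R>t]=e^{-t^2/2}$ for $t\ge0$.

**Proposition 3.2** *The value of a family subordinate to $\varphi$ is at most $\mathbb E\varphi^{[\beta R]}(S)$.*

**Proof:** We may assume that the value $P$ is positive. Suppose first that the supports are finite. Let $\nu_j(\omega)$ be proportional to $\varphi_j(\Sigma\omega)\mu(\omega)$ on $\Omega$, and use the coupling of Proposition 2.3. The equality case of (4) gives

$$\ln P=\mathbb E\ln\varphi_J(\Sigma W)-\sum_j\lambda_jD(\nu_j\|\mu).$$

Put $y^j=\mathbb E[\Sigma W\mid Z,J=j]$. Since $J$ and $Z$ are independent, $\sum_j\lambda_jy^j=\Sigma Z-M$. Jensen's inequality and subordination yield

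$$\mathbb E[\ln\varphi_J(\Sigma W)\mid Z]\le\sum_j\lambda_j\ln\varphi_j(y^j)\le\ln\varphi(\Sigma Z-M)\le\ln\varphi^{[\|M\|]}(\Sigma Z).$$

Define $\bar\varphi(y)=\mathbb E\varphi^{[\beta R]}(y)$. By monotonicity, $\bar\varphi(y)\ge\varphi^{[t]}(y)e^{-t^2/(2\beta^2)}$ for every $t\ge0$. Proposition 2.3 and (4) therefore imply

$$\ln P\le\mathbb E\ln\bar\varphi(\Sigma Z)-D(\rho\|\mu)\le\ln\mathbb E\bar\varphi(S).$$

In the general case, round each $X_i$ to a finite subset of its support, so that the new sum $S'$ satisfies $\|S'-S\|\le\delta$. The family $(\lambda_j,\varphi_j^{[\delta]})$ is subordinate to $\varphi^{[\delta]}$, and its value for $S'$ is at least $P$. Hence $P\le\mathbb E\varphi^{[2\delta+\beta R]}(S)$. Let $\delta\downarrow0$. □

Truncating $R$ would lose some probability. We avoid this loss by applying Proposition 3.2 to a log-concave envelope.

**Theorem 3.3** *If a family subordinate to $\varphi\in\mathcal L$ has value $P>0$, then*

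$$\mathbb E\varphi^{[t]}(S)\ge P\qquad\text{for}\quad t=\beta\Big(3+\sqrt{2\ln(1/P)}\Big).$$

**Proof:** For $s\ge0$ let $a(s)=\mathbb E\varphi^{[\beta s]}(S)$, and let $\hat a(s)$ be the supremum of the values of all families subordinate to $\varphi^{[\beta s]}$. Both functions are nondecreasing, $a\le\hat a\le1$, and $\hat a(0)\ge P$.

Take families subordinate to $\varphi^{[\beta s]}$ and $\varphi^{[\beta s']}$, multiply their weights by $\alpha$ and $1-\alpha$, and merge them. By joint log-concavity, the result is subordinate to $\varphi^{[\beta(\alpha s+(1-\alpha)s')]}$. Thus $\ln\hat a$ is concave.

Put $\gamma=\ln\hat a(1)-\ln\hat a(0)\ge0$. Then $\hat a(1)-\hat a(0)\ge\gamma P$. Since $\hat a\le1$, for $s\ge1$ we also have

$$a(s)-\hat a(0)\le\hat a(s)-\hat a(0)\le\ln\hat a(s)-\ln\hat a(0)\le\gamma s.$$

Let $\xi=\sqrt{2\ln(1/P)}$ and $r=2+\xi$, and suppose that $a(1+r)<P$. Then $a(1+R)-\hat a(0)$ is strictly negative on the event $R\le r$, which has positive probability. Proposition 3.2, applied to $\varphi^{[\beta]}$, gives $\hat a(1)\le\mathbb E\,a(1+R)$. Hence

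$$\gamma P\le\mathbb E\big[a(1+R)-\hat a(0)\big]<\gamma\,\mathbb E\big[(1+R)1_{\{R>r\}}\big].$$

On the other hand,

$$\mathbb E\big[(1+R)1_{\{R>r\}}\big]\le\Big(1+r+\frac1r\Big)e^{-r^2/2}\le\Big(\frac72+\xi\Big)e^{-2-2\xi}P\le P.$$

We obtain $\gamma P<\gamma P$, a contradiction. □

Taking $q=2$ and indicator functions gives a Brunn–Minkowski inequality in which neither $m$ nor $n$ appears.

**Corollary 3.4** *Suppose that the supports of the independent vectors $X_i$ have Euclidean diameters at most $b$. Let $C_j$ be closed convex sets, let $\lambda_j$ be positive weights of sum 1, and suppose that $P=\prod_j\mathbb P[S\in C_j]^{\lambda_j}>0$. Then*

$$\mathbb P\Big[\operatorname{dist}_2\Big(S,\sum_j\lambda_jC_j\Big)\le b\Big(3+\sqrt{2\ln(1/P)}\Big)\Big]\ge P.$$

The growth in $1/P$ is necessary. If $S$ is uniform on $\{0,1\}^n$, and $C_1=\{0\}$ and $C_2=\{\mathbf 1\}$ have equal weights, the distance always equals $\frac12\sqrt{\log_2(1/P)}$.

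## 4 The Duality Gap

**Theorem 4.1** *Assume the Aggregation Condition. Let $\bar z=\sum_j\lambda_jz^j$ be a convex combination with positive weights, and suppose that $P=\prod_jF(z^j)^{\lambda_j}>0$. Then $F(\bar z+\Delta_P\mathbf 1)\ge P$. In particular, inclusion (3) holds for every $p\in(0,1)$.*

**Proof:** Take $q=2+2\ln m_0$ and $b=Bm_0^{1/q}$. Then $\beta\le B\sqrt{\kappa_{m_0}}$. Let $F_G$ be the distribution function of $G$, and put

$$\varphi_j(y)=F_G(z^j-y),\qquad\varphi(y)=F_G(\bar z-y).$$

These functions belong to $\mathcal L$. The family $(\lambda_j,\varphi_j)$ is subordinate to $\varphi$ and has value $P$. Since $\|w\|_\infty\le\|w\|_q$, we have $\varphi^{[t]}(y)\le F_G(\bar z+t\mathbf 1-y)$. Theorem 3.3 gives the first assertion. If all $z^j$ lie in $\mathcal Z_p$, then $P\ge p$ and $\Delta_P\le\Delta_p$, which gives the second. □

This provides a guarantee for the solutions found by the two methods of [5]. Let $v^*$ and $v_{\rm co}$ be the optimal values of (1) and (2).

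**Corollary 4.2** *Assume the Aggregation Condition, and let $\hat x$ solve (2). Then*

$$f(\hat x)\ge v^*\quad\text{and}\quad\mathbb P\big[g(\hat x)+\Delta_p\mathbf 1\ge Y\big]\ge p.$$

*Suppose in addition that $g(x^0)-s\mathbf 1\in\operatorname{co}\mathcal Z_p$ for some $x^0\in\mathcal D$ and $s>\Delta_p$. Put $\alpha=\Delta_p/s$. Then $x=(1-\alpha)\hat x+\alpha x^0$ is feasible for (1), and*

$$0\le v_{\rm co}-v^*\le v_{\rm co}-f(x)\le\Delta_p\,\frac{v_{\rm co}-f(x^0)}{s}.$$

**Proof:** The first part follows from (3). The set $\operatorname{co}\mathcal Z_p$ is closed under addition of nonnegative vectors, so the concavity of $g$ gives $g(x)-\Delta_p\mathbf 1\in\operatorname{co}\mathcal Z_p$. Thus $x$ is feasible by (3). The last estimate follows from the concavity of $f$. □

If $s$ and $v_{\rm co}-f(x^0)$ both grow in proportion to $n$, while $B$, $m_0$ and $p$ are fixed, the absolute duality gap stays bounded.

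To show that the shift cannot be substantially reduced, define the *convexity defect*

$$\Gamma_p(Y)=\inf\{t\ge0:\operatorname{co}\mathcal Z_p+t\mathbf 1\subseteq\mathcal Z_p\}.$$

Let $\Phi$ be the standard normal distribution function.

**Proposition 4.3** *There are vectors $Y^{(m)}$ in $\mathbb R^m$ satisfying the Aggregation Condition with $G=0$ and $B=1$ such that, for every $p\in(0,1)$,*

$$\liminf_{m\to\infty}\frac{\Gamma_p(Y^{(m)})}{\sqrt{\log_2m}}\ge c_p:=\frac14\Big[\Phi^{-1}\Big(\frac{1+p}2\Big)-\Phi^{-1}(p)\Big]>0.$$

**Proof:** Let $n=\lfloor\log_2m\rfloor$. Index $2^n$ rows by $s\in\{-1,1\}^n$, and let any remaining rows repeat one of them. For $\xi$ uniform on $\{-1,1\}^n$ put

$$Y_s=\tfrac12\langle s,\xi\rangle=\tfrac12\big(n-\|s-\xi\|_1\big).$$

This is a sum of $n$ independent vectors with $B=1$. Fix $a>\Phi^{-1}(p)$ and define two points by

$$z_s^\pm=\tfrac n2-\tfrac12\big(\pm\langle\mathbf 1,s\rangle-a\sqrt n\big)_+.$$

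If $\pm\langle\mathbf 1,\xi\rangle\le a\sqrt n$, then $\|s-\xi\|_1\ge\pm\langle\mathbf 1,s\rangle-a\sqrt n$ for all $s$, and so $Y\le z^\pm$. By the central limit theorem, $z^\pm\in\mathcal Z_p$ for large $n$.

Their midpoint satisfies $\bar z_s\le\frac n2-\frac14\big(|\langle\mathbf 1,s\rangle|-a\sqrt n\big)$. In the row $s=\xi$ we have $Y_s=n/2$. Therefore $Y\le\bar z+c\sqrt n\,\mathbf 1$ implies

$$|\langle\mathbf 1,\xi\rangle|\le(a+4c)\sqrt n.$$

If $a+4c<\Phi^{-1}((1+p)/2)$, this event has probability less than $p$ for large $n$. Let $a\downarrow\Phi^{-1}(p)$. □

Since $c_p\sim\frac14\sqrt{2\ln(1/p)}$ as $p\to0$, the product of the two square roots in (3) is also necessary, in the limit of large $m$.

## 5 The smoothing method

Corollary 4.2 leaves us with the task of solving (2), and generating $p$-efficient points may be hard. We now obtain cuts from samples instead. Throughout this section the Aggregation Condition holds with $G=0$ and $B>0$.

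Fix an integer $K\ge1$, and define

$$\tau=10(K+1)B,\qquad h(y)=\Big(1+\sum_{k=1}^me^{y_k/\tau}\Big)^{-1},\qquad H(z)=\mathbb E\,h(Y-z).$$

Smoothed probabilities are commonly used to find local solutions; see, for example, [19]. The next theorem shows that the gradients of this one give globally valid cuts.

**Theorem 5.1** *For all $z,z'\in\mathbb R^m$, with $u=\nabla\ln H(z)\ge0$, we have*

$$\ln H(z')\le\ln H(z)+\langle u,\;z'-z+5\kappa_mB\,\mathbf 1\rangle+ne^{-7K}.$$

**Proof:** By scaling and translation we may assume that $\tau=1$ and $z=0$. With $r=2K+1$ we then have $(r+1)B=1/5$. When the $X_i$ are rounded to finer and finer finite subsets of their supports, $H$ and $\nabla H$ converge pointwise. We may thus assume that the supports are finite.

*Reduction to single summands.* The function $\psi=\ln h$ is concave. Its gradient is $-\theta$, where $\theta_k(y)=e^{y_k}h(y)$ and $\|\theta\|_1=1-h$. Let $\nu$ and $\nu'$ be proportional to $h(\Sigma\omega)\mu(\omega)$ and $h(\Sigma\omega-z')\mu(\omega)$. Use the coupling of Section 2 with $N=1$ and $\nu_1=\nu'$, taking for $\rho_i$ the conditional distributions of $\nu$. Then $Z$ has distribution $\nu$, and $u=\mathbb E\,\theta(\Sigma Z)$.

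Put $h_i(y)=\mathbb E\,h(y+X_{i+1}+\dots+X_n)$, $\psi_i=\ln h_i$ and $S_i=Z_1+\dots+Z_i$. Bayes' formula gives

$$\ell_i(\omega)=\psi_i(S_{i-1}+\omega)-\psi_{i-1}(S_{i-1}).$$

Together with Lemma 2.2 it also gives $\mathbb E[\nabla\psi(\Sigma Z)\mid\mathcal H_i]=\nabla\psi_i(S_i)$.

Let $\mathcal E=\ln H(z')-\ln H(0)-\langle u,z'\rangle$. By the equality case of (4), the concavity of $\psi$, and (6),

$$\begin{aligned}\mathcal E&\le\mathbb E\langle\nabla\psi(\Sigma Z),\Sigma W-\Sigma Z\rangle-D(\nu'\|\mu)+D(\nu\|\mu)\\&=\sum_i\mathbb E\big[e_i(Z_i,W_i)-D(\sigma_i\|\rho_i)\big],\end{aligned}\tag{8}$$

where

$$e_i(\omega,\omega')=\psi_i(S_{i-1}+\omega)+\langle\nabla\psi_i(S_{i-1}+\omega),\omega'-\omega\rangle-\psi_i(S_{i-1}+\omega').$$

*An estimate of $e_i$.* For $l\ge1$ consider the martingale $T_i^l=\mathbb E[\theta(\Sigma Z)^{\otimes l}\mid Z_{\le i}]$ in $\mathbb R^{m^l}$. Fix $Z_{<i}$, write $T_i^l(\omega)$ for its value when $Z_i=\omega$, and put

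$$A_i(\omega)=\sum_{l\ge1}4^{-l}\|T_i^l(\omega)-T_{i-1}^l\|_1,\qquad a_i(\omega)=\frac{A_i(\omega)+(2\pi)^{-2K}}{r}\le1.$$

We claim that

$$|e_i(\omega,\omega')|\le a_i(\omega)+a_i(\omega').\tag{9}$$

For $w\in\mathbb C^m$ with $\|w\|_\infty\le1/5$, let $\zeta(w)=(1-e^{w_k})_k$. Then $\|\zeta(w)\|_\infty<1/4$ and

$$\frac{h(y+w)}{h(y)}=\frac1{1-\langle\theta(y),\zeta(w)\rangle},$$

where the pairing is bilinear. Expanding the geometric series and averaging, we obtain

$$Q_\omega(w):=\frac{h_i(S_{i-1}+\omega+w)}{h_i(S_{i-1}+\omega)}=1+\sum_{l\ge1}\big\langle T_i^l(\omega),\zeta(w)^{\otimes l}\big\rangle.$$

Hence $|Q_\omega-1|\le1/3$ and $|Q_\omega-Q_{\omega'}|\le A_i(\omega)+A_i(\omega')$.

Let $\delta=\omega'-\omega$ and $U(s)=\ln Q_\omega(s\delta)$, with the principal logarithm. This function is analytic near the disc $|s|\le r+1$ and is bounded there by $1/2$. We have $U(0)=0$ and $e_i(\omega,\omega')=U'(0)-U(1)$. For $|s|\le r$,

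$$V(s):=U(s+1)-U(s)-U(1)=\ln Q_{\omega'}(s\delta)-\ln Q_\omega(s\delta),$$

because the identity holds for real $s$. Thus $|V|\le\bar V:=\frac32\big(A_i(\omega)+A_i(\omega')\big)$ on this disc. Since $j!\le r^{j-1}$ for $1\le j\le r$, Cauchy's estimates give

$$|V^{(j)}(0)|\le\frac{\bar V}r\quad(1\le j\le r),\qquad|U^{(r)}(s)|\le\frac1{2r}\quad(0\le s\le1).$$

The Euler–Maclaurin formula for $\int_0^1U'$ reads

$$U(1)-U'(0)=\frac{V'(0)}2-\sum_{j=1}^K\frac{b_{2j}(0)}{(2j)!}V^{(2j)}(0)+\int_0^1\frac{b_{2K}(s)}{(2K)!}U^{(r)}(s)\,ds.$$

Here the Bernoulli polynomials satisfy $|b_{2j}|/(2j)!\le4(2\pi)^{-2j}$ on $[0,1]$. As $\frac12+4\sum_{j\ge1}(2\pi)^{-2j}<\frac23$, inequality (9) follows.

*Summation.* For $t\ge0$ and $|c|\le1$, Young's inequality gives

$$c(t-1)\le(t\ln t-t+1)+(e^c-1-c)\le(t\ln t-t+1)+c^2.$$

Since $e_i(\omega,\omega)=0$, relations (5) and (9) imply

$$\mathbb E[e_i(Z_i,W_i)\mid\mathcal H_{i-1}]\le\sum_\omega a_i(\omega)\,|\sigma_i(\omega)-\rho_i(\omega)|\le D(\sigma_i\|\rho_i)+\sum_\omega\rho_i(\omega)a_i(\omega)^2.$$

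Therefore (8) yields $\mathcal E\le\sum_i\mathbb E\,a_i(Z_i)^2$.

We have $\kappa_{m^l}\le l\kappa_m$ and $\mathbb E\|T_n^l\|_1^2\le\mathbb E\|\theta(\Sigma Z)\|_1=\|u\|_1$. By Minkowski's inequality and Lemma 2.1(c),

$$\Big(\sum_i\mathbb EA_i(Z_i)^2\Big)^{1/2}\le\sum_{l\ge1}4^{-l}\cdot2\sqrt{l\kappa_m\|u\|_1}\le\sqrt{\kappa_m\|u\|_1}.$$

Consequently,

$$\mathcal E\le\frac2{r^2}\Big(\kappa_m\langle u,\mathbf 1\rangle+n(2\pi)^{-4K}\Big).$$

It remains to note that $2/r^2\le1/(r+1)=5B$ and $(2\pi)^4>e^7$. □

Fix $\varepsilon\in(0,p/8]$, and set

$$K=\Big\lceil\tfrac17\ln(n/\varepsilon)\Big\rceil,\qquad t=\tau\ln(m/\varepsilon),\qquad c=5\kappa_mB,\qquad\tilde H(z)=H\big(z+(t+c)\mathbf 1\big).$$

We have $h(y)\ge1-\varepsilon$ if $y\le-t\mathbf 1$, and $h(y)\le\varepsilon$ if some $y_k>t$. Hence

$$H(z+t\mathbf 1)\ge F(z)-\varepsilon,\qquad F(z+t\mathbf 1)\ge H(z)-\varepsilon.\tag{10}$$

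The method tests a target value $v$ of the objective. Its update is a projected relaxation step in the manner of [17]. All estimates are sample averages over fresh samples of $Y$.

**The Smoothing Method**

**Step 0:** Draw one sample $Y^0$ and define the convex compact set

$$C=\{z:\ \|z-Y^0\|_\infty\le nB,\ \ z\le g(x)\text{ for some }x\in\mathcal D\text{ with }f(x)\ge v\}.$$

If $C$ is empty, reject $v$. Otherwise choose $z^0\in C$ and set $j=0$.

**Step 1:** For $l=0,1,\dots$ estimate $\tilde H(z^j+l\tau\varepsilon\mathbf 1)$ with accuracy $\varepsilon$, until the estimate is at least $p-5\varepsilon$. Call the last point $y$.

**Step 2:** If $y=z^j$, return a point $x$ certifying that $z^j\in C$.

**Step 3:** Compute an estimate $\hat w$ of $w=\tau\nabla\tilde H(y)$ with accuracy $\varepsilon^2/n$ in the norm $\|\cdot\|_1$. Let $z^{j+1}$ be the Euclidean projection of $z^j+\tau\varepsilon^2\hat w$ onto $C$.

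**Step 4:** Replace $j$ by $j+1$. If $j>mn^2/\varepsilon^4$, reject $v$; otherwise return to Step 1.

**Theorem 5.2** *Assume the Aggregation Condition with $G=0$, and let $\eta\in(0,1)$. The method can be implemented with a number of samples and projections polynomial in $m$, $n$, $1/\varepsilon$ and $\ln(1/\eta)$, so that the following holds with probability at least $1-\eta$. If $v$ is rejected, no feasible point of (1) has $f(x)\ge v$. Otherwise the returned point $x\in\mathcal D$ satisfies*

$$f(x)\ge v,\qquad\mathbb P\big[g(x)+(2t+c)\mathbf 1\ge Y\big]\ge p-7\varepsilon,$$

*where $2t+c=O\big(B\ln(n/\varepsilon)\ln(m/\varepsilon)\big)$ with an absolute constant.*

**Proof:** The function $\tilde H$ is an expectation of numbers in $[0,1]$, and $\tau\nabla\tilde H$ is an expectation of nonnegative vectors of $\ell_1$-norm at most 1. The box in Step 0 contains the support of $Y$, and $\tau\ge20B$. Thus Step 1 ends with $l\le\lceil n/(10\varepsilon)\rceil$. By Hoeffding's inequality and a union bound, $O\big(m^2n^2\varepsilon^{-4}\ln(mn/(\varepsilon\eta))\big)$ samples per estimate make all estimates accurate with probability at least $1-\eta$. We argue on this event.

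If the method stops at Step 2, then $\tilde H(z^j)\ge p-6\varepsilon$, and (10) gives the stated guarantee.

Suppose now that $x^*$ is feasible for (1) and $f(x^*)\ge v$. The componentwise minimum $z^*$ of $g(x^*)$ and $Y^0+nB\mathbf 1$ lies in $\mathcal Z_p$. It therefore dominates a point of the support of $Y$, and so $z^*\in C$.

The function $\tilde H$ grows by at most $\varepsilon$ between consecutive points of Step 1. Whenever Step 3 is reached, we thus have

$$2\varepsilon\le p-6\varepsilon\le\tilde H(y)\le p-3\varepsilon.$$

Apply Theorem 5.1 with $z=y+(t+c)\mathbf 1$ and $z'=z^*+t\mathbf 1$. Using (10), we obtain

$$\langle\nabla\ln\tilde H(y),z^*-y\rangle\ge\ln(p-\varepsilon)-\ln(p-3\varepsilon)-\varepsilon\ge\varepsilon.$$

As $w\ge0$ and $y\ge z^j$, this implies $\langle w,z^*-z^j\rangle\ge2\tau\varepsilon^2$. Since $\|z^*-z^j\|_\infty\le n\tau$, we also have $\langle\hat w,z^*-z^j\rangle\ge\tau\varepsilon^2$. Projection does not increase the distance to $z^*$, and $\|\hat w\|_2\le1$. Hence

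$$\|z^{j+1}-z^*\|_2^2\le\|z^j-z^*\|_2^2-\tau^2\varepsilon^4.$$

The initial squared distance is at most $mn^2\tau^2$. There are therefore at most $mn^2/\varepsilon^4$ updates, and $v$ is not rejected. □

Bisection on $v$ turns this test into an optimization method. Each projection is a deterministic convex program.

## 6 Illustration: Cash Matching

In the cash matching model of [5], $g_t(x)$ is the initial capital plus the cumulative cash flow of a bond portfolio $x$ up to period $t$. It must cover the cumulative liability $Y_t=L_1+\dots+L_t$ for all $t=1,\dots,T$, jointly with probability $p$. In [5] the liabilities are normal, which makes the problem convex.

For independent bounded liabilities, Theorem 4.1 gives a shift of order $\sqrt{\ln T}$ at a fixed level. For identically distributed ones, strong approximation [12] would give order $\ln T$, with a small loss in probability. The cumulative structure allows us to remove the dependence on both $T$ and $p$.

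**Theorem 6.1** *Let $L_1,\dots,L_T$ be independent, each with values in an interval of length $B$. For every convex combination $\bar z=\sum_j\lambda_jz^j$ with positive weights,*

$$F(\bar z+B\mathbf 1)\ge\prod_jF(z^j)^{\lambda_j}.$$

*In particular, $\Gamma_p(Y)\le B$ for all $T$ and $p$. This bound fails if $B$ is replaced by $cB$ with any constant $c<1$.*

The sorting step below is an entropy form of the inequality of [1, 21]; compare [9]. The opposite ordering rule is familiar from crew scheduling [10].

**Proof:** We may assume that all $F(z^j)>0$. The function $F$ is upper semicontinuous. By rounding the liabilities down to fine grids within their intervals, we may assume that they have finite supports, with distributions $\mu_t$ and product distribution $\mu$. By rational approximation and repetition of points, we may assume that $\lambda_j=1/N$.

Let $\nu_j$ be $\mu$ conditioned on $Y\le z^j$, so that $D(\nu_j\|\mu)=-\ln F(z^j)$. Generate paths $W^j$ with distributions $\nu_j$ from common independent uniform variables $U_1,\dots,U_T$. The increment $W_t^j$ is the $U_t$-quantile of its conditional distribution $\sigma_t^j$ given $W^j_{<t}$. Let $\tilde\sigma_t^k$ be the conditional distribution, given $U_{<t}$, of the $k$th smallest of $W_t^1,\dots,W_t^N$. We claim that

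$$\sum_kD(\tilde\sigma_t^k\|\mu_t)\le\sum_jD(\sigma_t^j\|\mu_t).\tag{11}$$

Fix an atom $\omega$ of $\mu_t$, and put $a_j=\sigma_t^j((-\infty,\omega])$ and $b_j=\sigma_t^j((-\infty,\omega))$. The masses $\sigma_t^j(\omega)$ are $a_j-b_j$. The masses $\tilde\sigma_t^k(\omega)$ are the differences obtained after sorting both lists in decreasing order. If $a_j>a_l$ and $b_j<b_l$, exchanging $b_j$ and $b_l$ replaces two differences by two numbers between them with the same sum. This cannot increase the sum of the values of the convex function $y\ln(y/\mu_t(\omega))$. Finitely many exchanges put the lists in the same order. Summing over $\omega$ proves (11).

We now distribute the increments among new paths $Z^1,\dots,Z^N$. At time $t$, the $k$th smallest increment goes to the path with the $k$th largest partial sum at time $t-1$, with ties broken by index. The ranking of the paths depends on $U_{<t}$ only. Let $\rho^k$ be the distribution of $Z^k$. The chain rule, the convexity of relative entropy, and (11) give

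$$\sum_kD(\rho^k\|\mu)\le\sum_t\mathbb E\sum_kD(\tilde\sigma_t^k\|\mu_t)\le-\sum_j\ln F(z^j).\tag{12}$$

The partial sums of any two new paths differ by at most $B$. Indeed, if their difference lies in $[0,B]$ and the first is ranked higher, the difference of their next increments lies in $[-B,0]$. The average of the new partial sums equals the average of the old ones, which is at most $\bar z_t$. Thus each $\rho^k$ is concentrated on the event $Y\le\bar z+B\mathbf 1$. By (4), $D(\rho^k\|\mu)\ge-\ln F(\bar z+B\mathbf 1)$. Together with (12), this proves the inequality.

For sharpness, let $T=2N\ge4$, let the $L_t$ be uniform on $\{0,1\}$, and put $w_t=\lceil t/2\rceil$. Obtain $z^j$ from $w$ by adding 1 to coordinate $2j$, for $j=1,\dots,N$. The path consisting of $j-1$ pairs $(1,0)$, one pair $(1,1)$, and then zeros satisfies $Y\le z^j$ but not $Y\le w$. Hence $p=\min_jF(z^j)$ satisfies $F(w)<p<1$. If $0\le c<1-1/N$, the componentwise integer part of $\frac1N\sum_jz^j+c\mathbf 1$ is $w$, so this point is not in $\mathcal Z_p$. Thus $\Gamma_p(Y)\ge1-1/N$. □

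For independent liabilities of range at most $B$, a portfolio solving (2) is therefore at least as profitable as every portfolio satisfying the liquidity constraint. It satisfies that constraint itself once a reserve of $B$ is added to the initial capital, whatever the horizon and the level.
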